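\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\Re{\mathrm{Re}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathop{\mathrm{diag}}\nolimits}
\def\ran{\mathop{\mathrm{ran}}\nolimits}
\def\sgn{\mathop{\mathrm{sgn}}\nolimits}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\ox{\otimes}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mS{\mathbb{S}}
\def\mT{\mathbb{T}}
\def\mX{\mathbb{X}}
\def\bE{\mathbf{E}}
\def\bL{\mathbf{L}}
\def\bS{\mathbf{S}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}

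\title{\LARGE \bf
Directly Coupled Quantum Observers of Arbitrary Dimension:
Explicit Optimality Conditions, Uniqueness for Generic Full-Rank Weights
and Multiple Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study the coherent quantum filtering problem of Vladimirov and Petersen, in which a quantum harmonic oscillator with a positive semi-definite energy matrix is directly coupled to an observer so as to minimize a discounted mean square error plus a back-action penalty. Their explicit optimality conditions require the plant and observer dimensions $n$ and $\nu$ to be equal and the coupling to be nonsingular, and they leave uniqueness open. We express the observer matrices through the Gramians for all $n$ and $\nu$ under a weaker observability condition, which holds automatically at every strict local minimum. We then prove three results on uniqueness. If the error has at least $n+\nu$ components, then, for generic error weights, the local minima are finitely many and have different costs, so that at most one observer is optimal. If the observer has an injective readout and an initial state matched to it, and $\nu/2$ explicit rational functions of one variable each have a unique nondegenerate global maximum, then, for large penalties, there is exactly one optimal observer, whose leading terms we compute. Finally, for all $n$ and $\nu$ and errors with at least $\nu$ components, an open set of problems has at least $n^{\nu/2}$ strict local minima. Thus the optimality equations are not uniquely solvable in general.
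\end{abstract}

\section{INTRODUCTION}

A coherent quantum observer is a quantum system which acquires information about a plant by interacting with it, no measurements being made. Mean square optimal design of such observers \cite{MJ_2012,VP_2013} is the filtering part of coherent quantum linear quadratic Gaussian (LQG) control theory \cite{NJP_2009}. It differs from Kalman filtering because the state-space matrices must come from a Hamiltonian. In the simplest architecture \cite{P_2014}, the plant and the observer are quantum harmonic oscillators with a direct energy coupling. One matrix then governs both the flow of information to the observer and the back-action on the plant.

For this architecture, Vladimirov and Petersen \cite{VP_2016} posed a coherent quantum filtering (CQF) problem whose cost is a discounted mean square estimation error plus a quadratic back-action penalty. They characterized its stationary points by two algebraic Lyapunov equations (ALEs) and two conditions on a commutator of the Gramians. Their Theorem~2 uses the Jacobi identity to express the coupling and energy matrices of the observer through the Gramians. It assumes that the plant and observer dimensions $n$ and $\nu$ are equal and that a block of the commutator is nonsingular. Existence and uniqueness of a solution of the resulting equations are stated there as an open problem. The extended version \cite{VP_2018} also gives the explicit conditions for $n=\nu$. It adds a homotopy method and weak-coupling asymptotics for a suboptimal class of observers with autonomous error dynamics. These two papers are the closest earlier work known to us.

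The present paper removes the dimension restriction and addresses the uniqueness question. Theorem~\ref{th:LM} gives explicit formulas for the observer matrices, with a converse, for all $n$ and $\nu$. Nonsingularity is replaced by an observability condition which every strict local minimizer satisfies. Theorem~\ref{th:gen} shows that, when the error has dimension $p\geqslant n+\nu$ and its weights are generic, these formulas cover all local minimizers and at most one observer is optimal. Theorem~\ref{th:weak} allows any $p\geqslant\nu$, but requires a large penalty and an initial observer state matched to the readout. Under a scalar nondegeneracy condition, it identifies the unique minimizer over all admissible observers of dimension $\nu$. Theorem~\ref{th:many} gives, for any $p\geqslant\nu$, open sets of problems with at least $n^{\nu/2}$ strict local minimizers. For $n=\nu$, at least $2^{n/2}(n/2)!$ of them satisfy the assumptions and the equations of \cite[Theorem 2]{VP_2016}, so the uniqueness question for those equations has a negative answer. By comparison, all local minima of the classical full-order LQG cost are global \cite{ZT_2026}, while exponentially many local minima occur in decentralized control \cite{DFL_2019}.

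Several tools are borrowed. The description of all controllers with a given covariance by linear equations comes from covariance control \cite{SIG_1998}. Semialgebraic arguments for generic minimizers follow \cite{BDL_2009,DIL_2015}. Those papers perturb the cost by an arbitrary linear function of the decision variable, whereas our weights act only through the Gramian, which need not determine the observer. The trace inequality in Lemma~\ref{lem:Phi} is known from the theory of Gaussian passive states \cite{BFH_2016,Q_2025}. The proof of Theorem~\ref{th:weak} uses the Lyapunov-Schmidt reduction and a resolvent limit of Trotter-Kato type.

The material is arranged in the following way. Section~\ref{sec:CQF} recalls the problem and the known conditions. Section~\ref{sec:fibre} describes the observers which share a Gramian. Section~\ref{sec:opt} derives the explicit conditions. Section~\ref{sec:gen} proves generic uniqueness. Section~\ref{sec:weak} treats large penalties, and Section~\ref{sec:many} constructs multiple local minima. Section~\ref{sec:conc} lists what remains open.

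\section{PLANT-OBSERVER SYSTEM AND DISCOUNTED FILTERING PROBLEM}\label{sec:CQF}

We use the setting of \cite{VP_2016}. Below, $\mS_n$ is the space of real symmetric matrices of order $n$, and $\bra\cdot,\cdot\ket$ and $\|\cdot\|$ are the Frobenius inner product and norm. For a square matrix $N$, we put $\bS(N):=\frac12(N+N^{\rT})$ and $N_\tau:=N-\frac{1}{2\tau}I$, where $\tau>0$ is a fixed time horizon. If $N$ is Hurwitz, then $\bL(N,V):=\int_0^{\infty}\re^{tN}V\re^{tN^{\rT}}\rd t$.

The plant and observer variables form vectors $X$ and $\xi$ of self-adjoint operators, of even dimensions $n$ and $\nu$. The combined vector $\cX$ satisfies $[\cX,\cX^{\rT}]=2i\Theta$, where $\Theta=\diag(\Theta_1,\Theta_2)$ is real, antisymmetric and nonsingular. All matrices of order $n+\nu$ are partitioned accordingly. The Hamiltonian $\frac12\cX^{\rT}R\cX$ generates the dynamics $\dot\cX=\cA\cX$, with
\begin{equation}\label{cA}
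  R=\begin{bmatrix}K&L\\ L^{\rT}&M\end{bmatrix},\qquad
  \cA=2\Theta R=\begin{bmatrix}A&BL\\ \beta L^{\rT}&\alpha\end{bmatrix},
\end{equation}
where $A=2\Theta_1K$, $B=2\Theta_1$, $\alpha=2\Theta_2M$ and $\beta=2\Theta_2$. Matrices in $\Theta\mS_{n+\nu}$ are called Hamiltonian and form a Lie algebra. Throughout, the plant energy matrix satisfies $K\succcurlyeq0$, so that $A$ has imaginary spectrum. An \emph{observer} is a pair $x=(L,M)$ in $\mX:=\mR^{n\x\nu}\x\mS_\nu$. It is \emph{admissible} if $\cA_\tau$ is Hurwitz.

The initial moments $\Sigma:=\Re\bE(\cX_0\cX_0^{\rT})=\diag(\Sigma_1,\Sigma_2)$ satisfy $\Sigma+i\Theta\succcurlyeq0$, which forces $\Sigma\succ0$. Let $\bE_\tau:=\frac1\tau\int_0^\infty\re^{-t/\tau}\bE(\cdot)\rd t$. An admissible observer has the controllability Gramian
\begin{equation}\label{cP}
  \cP:=\Re\bE_\tau(\cX\cX^{\rT})=\tfrac1\tau\bL(\cA_\tau,\Sigma)\succ0,
  \qquad \cP+i\Theta\succcurlyeq0,
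\end{equation}
which is a rational function of $x$. The estimation error is $E:=S_1X-S_2\xi$, where $S_1\in\mR^{p\x n}$ and $S_2\in\mR^{p\x\nu}$. For given $\Pi\succ0$ and $\lambda>0$, the CQF problem is to minimize
\begin{equation}\label{cZ}
  \cZ:=\bE_\tau(E^{\rT}E+\lambda\xi^{\rT}L^{\rT}\Pi L\xi)
  =\bra G,\cP\ket+\lambda\bra\Pi L\cP_{22},L\ket,
  \qquad G:=S^{\rT}S,\quad S:=\begin{bmatrix}S_1&-S_2\end{bmatrix},
\end{equation}
over the open set of admissible observers. A global minimizer is called \emph{optimal}.

Let $\cG:=G+\lambda\diag(0,L^{\rT}\Pi L)$, let $\cQ:=\bL(\cA_\tau^{\rT},\cG)$ be the observability Gramian, and put
\begin{equation}\label{PQD}
  P:=\cP\Theta^{-1},\qquad Q:=\Theta\cQ,\qquad D:=[Q,P].
\end{equation}
By \cite[Theorem 1 and Lemma 2]{VP_2016}, the ALEs for the Gramians are equivalent to
\begin{equation}\label{ALE}
  [\cA,P]=\tfrac1\tau(P-\Sigma\Theta^{-1}),\qquad [\cA,Q]=\Theta\cG-\tfrac1\tau Q,
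\end{equation}
and the derivatives of the cost are
\begin{equation}\label{grad}
  \partial_L\cZ=2\lambda\Pi L\cP_{22}-4D_{12}\Theta_2,\qquad
  \partial_M\cZ=-2D_{22}\Theta_2 .
\end{equation}
Hence an admissible observer is stationary if and only if $D_{22}=0$ and
\begin{equation}\label{Lopt}
  L=\tfrac2\lambda\Pi^{-1}D_{12}P_{22}^{-1}.
\end{equation}
Theorem~2 of \cite{VP_2016} adds a formula for $M$ when the observer is \emph{nondegenerate}, that is, $n=\nu$ and $\det D_{12}\ne0$. At a stationary point, the last condition means $\det L\ne0$.

\section{OBSERVERS WITH A COMMON CONTROLLABILITY GRAMIAN}\label{sec:fibre}

The $(1,2)$ and $(2,2)$ blocks of the first equation in (\ref{ALE}) are
\begin{align}
\label{b12}
  P_{12}\alpha&=(A-\tfrac1\tau I)P_{12}+BLP_{22}-P_{11}BL=:F_1,\\
\label{b22}
  [\alpha,P_{22}]&=\tfrac1\tau(P_{22}-\Sigma_2\Theta_2^{-1})+P_{21}BL-\beta L^{\rT}P_{12}=:F_2 .
\end{align}
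We call an admissible observer \emph{fully correlated} if the pair $(P_{22},P_{12})$ is observable, that is, no eigenvector of $P_{22}$ lies in $\ker P_{12}$. This is a property of $\cP$ alone. It says that every normal mode of $\cP_{22}$ has a nonzero discounted correlation with the plant. For $y=(\ell,\mu)\in\mX$, let
$$
  \cA^y:=2\Theta\begin{bmatrix}0&\ell\\ \ell^{\rT}&\mu\end{bmatrix},
  \qquad \cN(\cP):=\{y\in\mX:\ [\cA^y,P]=0\}.
$$

\begin{lem}\label{lem:fibre}
Let $x=(L,M)$ be an admissible observer with Gramian $\cP$.
\begin{itemize}
\item[(a)] The admissible observers with Gramian $\cP$ form the whole affine space $x+\cN(\cP)$. The subspace $\cN(\cP)$ is also the kernel of the derivative of the map $x\mapsto\cP$ at $x$.
\item[(b)] For $y=(\ell,\mu)\in\cN(\cP)$,
\begin{equation}\label{quad}
  \cZ(x+y)=\cZ(x)+2\lambda\bra\Pi L\cP_{22},\ell\ket+\lambda\bra\Pi\ell\cP_{22},\ell\ket .
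\end{equation}
Two stationary observers with the same Gramian $\cP$ have the same coupling matrix.
\item[(c)] The observer is fully correlated if and only if $\cN(\cP)$ has no nonzero element of the form $(0,\mu)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The matrix $\cP$ solves the first ALE for $x+y$ if and only if $[\cA^y,P]=0$. Since $\cP\succ0$ and $\Sigma\succ0$, the Lyapunov theorem then makes $x+y$ admissible. The derivative of $\cP$ along $y$ is $\bL(\cA_\tau,[\cA^y,P]\Theta)$, and $\bL(\cA_\tau,\cdot)$ is injective.

(b) Equation (\ref{quad}) follows from (\ref{cZ}) and part (a). If $x$ and $x+y$ are both stationary, then $t\mapsto\cZ(x+ty)$ is a polynomial of degree at most two with zero derivative at $t=0$ and $t=1$. Hence $\bra\Pi\ell\cP_{22},\ell\ket=0$, and $\ell=0$.

(c) Put $a:=2\Theta_2\mu$. The $(2,1)$ block of a Hamiltonian matrix vanishes together with its $(1,2)$ block. Therefore, $(0,\mu)\in\cN(\cP)$ if and only if
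\begin{equation}\label{comm}
  P_{12}a=0,\qquad [a,P_{22}]=0.
\end{equation}
These relations give $P_{12}P_{22}^ka=0$ for all $k\geqslant0$, so observability implies $a=0$.

Conversely, let $v\in\mC^\nu$ be an eigenvector of $P_{22}$ with $P_{12}v=0$. The matrix $P_{22}$ is similar to the real antisymmetric matrix $\cP_{22}^{1/2}\Theta_2^{-1}\cP_{22}^{1/2}$, so $P_{22}v=i\theta v$ with real $\theta$. From $\Theta_2^{-1}P_{22}=-P_{22}^{\rT}\Theta_2^{-1}$ we get
$$
  vv^*\Theta_2^{-1}P_{22}=i\theta\,vv^*\Theta_2^{-1}=P_{22}vv^*\Theta_2^{-1}.
$$
Thus $a:=\Re(vv^*)\Theta_2^{-1}\neq0$ satisfies (\ref{comm}), and $\mu=\frac12\Theta_2^{-1}a$ is symmetric.
\end{proof}

Full correlation is typical even if the observer is much larger than the plant. In the proof and later, we write
$$
  m:=\frac\nu2,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$

\begin{lem}\label{lem:dense}
The admissible observers which are not fully correlated form a set with empty interior in $\mX$.
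\end{lem}
\begin{proof}
These observers are the zeros of the rational function $\det\sum_{k=0}^{\nu-1}(P_{12}P_{22}^k)^{\rT}P_{12}P_{22}^k$ of $x$. It therefore suffices to find one fully correlated observer. An invertible change of variables $\xi\mapsto U\xi$ replaces $(P_{22},P_{12})$ by $(UP_{22}U^{-1},P_{12}U^{-1})$. By Williamson's theorem \cite{W_1936}, we may thus assume that $\Theta_2=I_m\ox J$ and $\Sigma_2=\diag_j(\sigma_jI_2)$.

Take $L=0$ and $\alpha=\diag(\gamma_1,-\gamma_1,\ldots,\gamma_m,-\gamma_m)$, with $|\gamma_j|<\frac1{2\tau}$. This observer is admissible, $P_{12}=0$, and $P_{11}$ does not depend on $\alpha$. The matrix $\cP_{22}$ is diagonal with entries $\sigma_j/(1\mp2\tau\gamma_j)$, so $P_{22}$ has the eigenvalues $\pm i\sigma_j(1-4\tau^2\gamma_j^2)^{-1/2}$. Choose the $\gamma_j$ so that these are simple and are not eigenvalues of $P_{11}$.

Now keep $\alpha$ and let $L=\epsilon\Lambda$. By (\ref{b12}), $P_{12}(\epsilon)=\epsilon C+O(\epsilon^2)$, where
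$$
  C\alpha-(A-\tfrac1\tau I)C=B\Lambda P_{22}(0)-P_{11}(0)B\Lambda .
$$
The two sides are Sylvester operators applied to $C$ and $B\Lambda$. Both operators are invertible, since the relevant spectra are disjoint. Hence $C$ can be any real $n\x\nu$ matrix. As $P_{22}(0)$ has simple spectrum, we can make $(P_{22}(0),C)$ observable. Then $(P_{22}(\epsilon),P_{12}(\epsilon)/\epsilon)$ is observable for small $\epsilon\ne0$.
\end{proof}

\section{EXPLICIT OPTIMALITY CONDITIONS IN ARBITRARY DIMENSIONS}\label{sec:opt}

Let $\cP\succ0$ and $\cQ$ be any symmetric matrices of order $n+\nu$. Define $P$, $Q$, $D$ by (\ref{PQD}) and $L$ by (\ref{Lopt}). With this $L$, define $\cG$ as before and $F_1$, $F_2$ by the right-hand sides of (\ref{b12}), (\ref{b22}). Put
\begin{gather}
\label{YT0}
  \Xi:=[\Theta\cG,P]+\tfrac1\tau[\Sigma\Theta^{-1},Q],\qquad
  Y_0:=\begin{bmatrix}D_{12}\\ P_{12}\end{bmatrix},\qquad
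  T_0:=\begin{bmatrix}AD_{12}-D_{11}BL-\Xi_{12}\\ F_1\end{bmatrix},\\
\label{YT}
  Y_{k+1}:=Y_kP_{22},\qquad T_{k+1}:=T_kP_{22}-Y_kF_2,\qquad
  \cO:=\sum_{k=0}^{\nu-1}Y_k^{\rT}Y_k .
\end{gather}
All these matrices are rational functions of $\cP$ and $\cQ$. The pair $(\cP,\cQ)$, or an observer with these Gramians, is called \emph{regular} if $\cO\succ0$. This is observability of $(P_{22},Y_0)$. Fully correlated observers are regular, and so are the nondegenerate observers of \cite{VP_2016}.

\begin{thm}\label{th:LM}
The following statements hold for all even $n$, $\nu$ and all $p\geqslant1$.
\begin{itemize}
\item[(a)] Every strict local minimizer of $\cZ$ is fully correlated, and hence regular.
\item[(b)] A regular stationary observer is recovered from its Gramians by (\ref{Lopt}) and
\begin{equation}\label{Mopt}
  M=\frac12\bS\Big(\Theta_2^{-1}\cO^{-1}\sum_{k=0}^{\nu-1}Y_k^{\rT}T_k\Big).
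\end{equation}
\item[(c)] Conversely, let a regular pair $(\cP,\cQ)$ with $\cP\succ0$ satisfy $D_{22}=0$ and the equations (\ref{ALE}), with $L$ and $M$ substituted from (\ref{Lopt}) and (\ref{Mopt}). Then $(L,M)$ is admissible and stationary, and has the Gramians $\cP$, $\cQ$. Such pairs are thus in one-to-one correspondence with the regular stationary observers.
\end{itemize}
\end{thm}
\begin{proof}
(a) If $x$ is not fully correlated, Lemma~\ref{lem:fibre} gives a line $x+\mR(0,\mu)$ of admissible observers on which $\cZ$ is constant. Hence $x$ is not a strict local minimizer.

(b) As in \cite{VP_2016}, the Jacobi identity and (\ref{ALE}) give
$$
  [\cA,D]=[[\cA,Q],P]+[Q,[\cA,P]]=\Xi .
$$
The $(1,2)$ block of this identity is
$AD_{12}+BLD_{22}-D_{11}BL-D_{12}\alpha=\Xi_{12}$.
Together with $D_{22}=0$ and (\ref{b12}), it proves the case $k=0$ of
\begin{equation}\label{krylov}
  Y_k\alpha=T_k,\qquad k=0,1,2,\ldots
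\end{equation}
If (\ref{krylov}) holds for some $k$, then (\ref{b22}) yields
$Y_{k+1}\alpha=Y_k(\alpha P_{22}-F_2)=T_{k+1}$.
Multiplying (\ref{krylov}) by $Y_k^{\rT}$ and summing, we obtain $\cO\alpha=\sum_{k=0}^{\nu-1}Y_k^{\rT}T_k$. This gives (\ref{Mopt}), because $M=\frac12\Theta_2^{-1}\alpha$ is symmetric.

(c) The matrix $M$ is symmetric by construction, so (\ref{ALE}) are the two ALEs of the observer $(L,M)$. Since $\cP\succ0$ and $\Sigma\succ0$, the first of them makes $\cA_\tau$ Hurwitz. Their solutions are then unique and coincide with the Gramians. Stationarity follows from (\ref{grad}).
\end{proof}

For a nondegenerate observer, the upper block of (\ref{krylov}) with $k=0$ can already be solved for $M$, and this is \cite[Theorem 2]{VP_2016}. For $\nu>n$, that block never determines $M$, because $D_{12}$ has a kernel. The recurrence (\ref{YT}) supplies the missing equations. If an optimal observer is not regular, Lemma~\ref{lem:fibre} shows that a whole line of observers is optimal. The next section excludes this for generic weights.

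\section{UNIQUENESS OF THE OPTIMAL OBSERVER FOR GENERIC WEIGHTS}\label{sec:gen}

We now fix $\Theta$, $K$, $\Sigma$, $\Pi$, $\lambda$, $\tau$ arbitrarily and treat $G$ as a parameter. The last expression for $\cZ$ in (\ref{cZ}) makes sense for all $G\in\mS_{n+\nu}$, and Lemma~\ref{lem:fibre} remains valid.

We need four standard facts of semialgebraic geometry \cite{BCR_1998,D_1998}.
\begin{itemize}
\item[(S1)] A set defined by polynomial equations and inequalities, logical connectives and quantifiers over the reals is semialgebraic.
\item[(S2)] A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
\item[(S3)] If the projection of a semialgebraic subset of $\mR^k\x\mR^l$ to $\mR^k$ has an interior point, then this subset contains the graph of a $C^1$ map from an open ball in $\mR^k$ to $\mR^l$.
\item[(S4)] A smooth semialgebraic function on an open set has finitely many critical values.
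\end{itemize}

\begin{thm}\label{th:gen}
There is a nonzero polynomial $\varphi$ on $\mS_{n+\nu}$, depending on the fixed data, such that the following holds whenever $\varphi(G)\ne0$.
\begin{itemize}
\item[(a)] The stationary observers give only finitely many pairs $(\cP,L)$, and different pairs have different costs.
\item[(b)] Every local minimizer is fully correlated, has a positive definite Hessian, and satisfies (\ref{Lopt}), (\ref{Mopt}).
\item[(c)] The local minimizers are finitely many and have pairwise different costs. In particular, at most one observer is optimal.
\end{itemize}
If $p\geqslant n+\nu$, these conclusions hold for all $(S_1,S_2)$ outside a proper algebraic set.
\end{thm}
\begin{proof}
Let $\cB_1$, $\cB_2$, $\cB_3$ be the sets of matrices $G$ for which there exist, respectively,
\begin{enumerate}
\item two stationary observers with equal costs and different Gramians $\cP$;
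\item a local minimizer which is not fully correlated;
\item a fully correlated stationary observer with a singular Hessian.
\end{enumerate}
These sets are semialgebraic by (S1). We show that each has empty interior. Otherwise, by (S3), the observers in its definition can be chosen as $C^1$ functions of $G$ on an open ball.

Let $x(G)$ be any $C^1$ family of stationary observers, with derivative $x':\mS_{n+\nu}\to\mX$. Denote by $\cH$ the Hessian of $\cZ$ in $x$, and by $\cJ$ the derivative of $x\mapsto\cP$, both taken at $x(G)$. Differentiation of the cost and of the identity $\partial_x\cZ=0$ with respect to $G$ gives
\begin{equation}\label{env}
  \frac{\rd}{\rd G}\cZ(x(G),G)=\cP(x(G)),\qquad \cH x'+\cJ^\dagger=0,
\end{equation}
where $(\cdot)^\dagger$ is the adjoint. In particular, $\cJ=-x'^\dagger\cH$.

For $\cB_1$, we have two families whose costs agree on a ball. By the first equality in (\ref{env}), their Gramians agree, which is a contradiction.

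For $\cB_2$, we have $\cH\succcurlyeq0$. Hence
$$
  \ran(\cJ x')=\ran(x'^\dagger\cH x')=\ran(x'^\dagger\cH^{1/2})\supset\ran(x'^\dagger\cH)=\ran\cJ,
$$
and therefore
\begin{equation}\label{onto}
  \ran x'+\ker\cJ=\mX .
\end{equation}
Pass to a smaller ball on which $\cJ$ has constant rank, and choose a $C^1$ basis $y_1(G),\ldots,y_r(G)$ of $\ker\cJ$, possibly empty. By (\ref{onto}), the map
$$
  (G,c)\mapsto x(G)+\sum_{k=1}^rc_ky_k(G)
$$
is a submersion at $c=0$, so its image contains an open subset of $\mX$. By Lemma~\ref{lem:fibre}(a), its value at $(G,c)$ is an admissible observer with the same Gramian as $x(G)$. No observer in the image is thus fully correlated, contrary to Lemma~\ref{lem:dense}.

For $\cB_3$, take a nonzero $y=(\ell,\mu)\in\ker\cH$. Then $\cJ y=-x'^\dagger\cH y=0$, so $y\in\cN(\cP)$. By (\ref{quad}), $0=\bra y,\cH y\ket=2\lambda\bra\Pi\ell\cP_{22},\ell\ket$, whence $\ell=0$. Lemma~\ref{lem:fibre}(c) gives $\mu=0$, again a contradiction.

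By (S2), some nonzero polynomial $\varphi$ vanishes on $\cB_1\cup\cB_2\cup\cB_3$. Let $\varphi(G)\ne0$. Stationary observers with equal costs then share $\cP$, and they share $L$ by Lemma~\ref{lem:fibre}(b). With (S4), this proves (a). Part (b) follows from $G\notin\cB_2\cup\cB_3$ and Theorem~\ref{th:LM}. By Lemma~\ref{lem:fibre}, a fully correlated observer is determined by $(\cP,L)$, so (a) and (b) imply (c). Finally, if $p\geqslant n+\nu$, the matrices $S^{\rT}S$ include all positive definite ones, and $\varphi(S^{\rT}S)$ is a nonzero polynomial in $S$.
\end{proof}

For $p<n+\nu$, the theorem applies after an arbitrarily small generic positive definite matrix is added to $G$. The next section obtains uniqueness for a class of problems with $p\geqslant\nu$ without such a modification.

\section{THE CASE OF A MATCHED OBSERVER STATE AND A LARGE PENALTY}\label{sec:weak}

We say that the initial observer state is \emph{matched} to the readout $S_2$ if, after a linear change of the variables $\xi$,
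\begin{equation}\label{match}
\begin{gathered}
  \Theta_2=I_m\ox J,\qquad \Sigma_2=\diag_j(\sigma_jI_2),\qquad G_{22}=S_2^{\rT}S_2=\diag_j(g_jI_2),\\
  \sigma_1>\ldots>\sigma_m\geqslant1,\qquad 0<g_1<\ldots<g_m .
\end{gathered}
\end{equation}
For example, let $S_2$ have full column rank and let $\Theta_2G_{22}$ have simple spectrum. Then the thermal state of the Hamiltonian $\xi^{\rT}G_{22}\xi$ at any positive temperature is matched, since it has $\sigma_j=\coth(cg_j)$ with $c>0$.

We first consider uncoupled observers. If $(0,M)$ is admissible, its Gramian is $\diag(\cP_1,\cP_2(M))$, where $\cP_1:=\frac1\tau\bL(A_\tau,\Sigma_1)$ and $\cP_2(M):=\frac1\tau\bL(\alpha_\tau,\Sigma_2)$. Its cost is $\cZ_0+\Phi(M)$, where
$$
  \cZ_0:=\bra G_{11},\cP_1\ket+\bra G_{22},\Sigma_2\ket,\qquad
  \Phi(M):=\frac1\tau\int_0^\infty\re^{-t/\tau}f(\re^{t\alpha})\rd t,\qquad
  f(U):=\bra G_{22},U\Sigma_2U^{\rT}-\Sigma_2\ket .
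$$
The function $f$ is considered on the symplectic group $\{U:\,U\Theta_2U^{\rT}=\Theta_2\}$, where it has compact sublevel sets. Let $\mT$ be the torus of the matrices $\diag_j(\re^{\theta_jJ})$, $\theta\in\mR^m$. For $\omega\in\mR^m$, put $M_\omega:=\frac12\diag_j(\omega_jI_2)$ and $\alpha_\omega:=\diag_j(\omega_jJ)$.

\begin{lem}\label{lem:Phi}
Under (\ref{match}), $f\geqslant0$, with equality exactly on $\mT$. Consequently, $\Phi\geqslant0$ and $\Phi(M_\omega)=0$. The kernel of the Hessian of $\Phi$ at any $M_\omega$ is $\{M_{\omega'}:\,\omega'\in\mR^m\}$.
\end{lem}
\begin{proof}
Let $U$ minimize $f$, and put $V:=U\Sigma_2U^{\rT}$. Differentiation along $\re^{\epsilon\Theta_2\mu}U$, $\mu\in\mS_\nu$, shows that $VG_{22}\Theta_2$ is antisymmetric. Equivalently, $V\Theta_2^{-1}$ commutes with $\Theta_2G_{22}$. The latter matrix has simple spectrum, so $V=\diag_j(v_jI_2)$. Since $V\Theta_2^{-1}=U\Sigma_2\Theta_2^{-1}U^{-1}$, the $v_j$ are a permutation of the $\sigma_j$. The strict rearrangement inequality and $f(U)\leqslant f(I)=0$ give $V=\Sigma_2$. Then $U$ commutes with $\Sigma_2\Theta_2^{-1}$, whose spectrum is also simple, and hence $U\in\mT$. Conversely, $f$ vanishes on $\mT$.

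Let $\Delta\in\Theta_2\mS_\nu$. Split its $2\x2$ blocks as $\Delta_{jk}=a_{jk}+b_{jk}$, where $a_{jk}$ commutes with $J$ and $b_{jk}$ is symmetric and traceless. The Hamiltonian structure means $\Delta_{kj}=-a_{jk}^{\rT}+b_{jk}$. Expansion of the exponential gives $f(\re^\Delta)=q(\Delta)+O(\|\Delta\|^3)$, where
\begin{align*}
  q(\Delta)&=\Tr(G_{22}\Delta\Sigma_2\Delta^{\rT})+\Tr(\Sigma_2G_{22}\Delta^2)\\
  &=\frac12\sum_{j,k=1}^m\big((g_j-g_k)(\sigma_k-\sigma_j)\|a_{jk}\|^2+(g_j+g_k)(\sigma_j+\sigma_k)\|b_{jk}\|^2\big).
\end{align*}
By (\ref{match}), $q$ is nonnegative and vanishes only on the matrices $\alpha_{\omega'}$. Since $f$ is invariant under left multiplication by $\mT$,
$$
  \partial_\epsilon^2\Phi(M_\omega+\epsilon\mu)\big|_{\epsilon=0}
  =\frac2\tau\int_0^\infty\re^{-t/\tau}q(\Delta(t))\rd t,\qquad
  \Delta(t):=2\int_0^t\re^{-s\alpha_\omega}\Theta_2\mu\,\re^{s\alpha_\omega}\rd s .
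$$
If this derivative vanishes, then $q(\Delta(t))=0$ for all $t$. In that case $\dot\Delta(0)=2\Theta_2\mu$ equals some $\alpha_{\omega'}$, that is, $\mu=M_{\omega'}$. The opposite inclusion follows from $\Phi(M_\omega)\equiv0$.
\end{proof}

The uncoupled problem thus leaves the frequencies $\omega_1,\ldots,\omega_m$ free. They are selected by the coupling. Let $u_j\in\mC^\nu$ have the entries $(1,i)/\sqrt2$ in the $j$th pair of positions and zeros elsewhere. The vectors $u_j$, $\overline{u_j}$ form an orthonormal basis, and $\Theta_2u_j=iu_j$. For $\theta\in\mR$ and $\omega\in\mR^m$, define
\begin{gather}
\label{w}
  w_j(\theta):=(\sigma_j\Theta_1-i\cP_1)\big((\tfrac1\tau-i\theta)I-A^{\rT}\big)^{-1}G_{12}u_j,\\
\label{h}
  h_j(\theta):=\frac8{\sigma_j}w_j(\theta)^*\Pi^{-1}w_j(\theta),\qquad
  \Lambda_\omega:=4\Pi^{-1}\Re\sum_{j=1}^m\frac1{\sigma_j}w_j(\omega_j)u_j^* .
\end{gather}
Each $h_j$ is a nonnegative rational function which vanishes at infinity.

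\begin{thm}\label{th:weak}
Assume (\ref{match}), and fix all data except $\lambda$. Let $\omega^\circ\in\mR^m$ satisfy $h_j'(\omega_j^\circ)=0$ and $h_j''(\omega_j^\circ)<0$ for all $j$.
\begin{itemize}
\item[(a)] For all sufficiently large $\lambda$, there is a local minimizer $x_\lambda$ with a positive definite Hessian, for which
\begin{equation}\label{asy}
  L=\frac1\lambda\Lambda_{\omega^\circ}+O(\lambda^{-2}),\qquad
  M=M_{\omega^\circ}+O(\lambda^{-1}),\qquad
  \cZ=\cZ_0-\frac1\lambda\sum_{j=1}^mh_j(\omega_j^\circ)+O(\lambda^{-2}).
\end{equation}
\item[(b)] If, in addition, each $\omega_j^\circ$ is the only point of global maximum of $h_j$, then, for all sufficiently large $\lambda$, the observer $x_\lambda$ is optimal and no other observer is.
\end{itemize}
\end{thm}
\begin{proof}
By (\ref{grad}), $\partial_L\cZ(0,M)=-4W(M)$, where
\begin{equation}\label{W}
  W(M):=\Theta_1\cQ_{12}^0\cP_2(M)-\cP_1\cQ_{12}^0\Theta_2,\qquad
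  \cQ_{12}^0:=\int_0^\infty\re^{-t/\tau}\re^{tA^{\rT}}G_{12}\re^{t\alpha}\rd t .
\end{equation}
Put $\Psi(\Lambda,M):=\bra\Pi\Lambda\cP_2(M),\Lambda\ket-4\bra W(M),\Lambda\ket$. We have $\cP_2(M_\omega)=\Sigma_2$ and $W(M_\omega)u_j=w_j(\omega_j)$. Completion of the square gives
\begin{equation}\label{Psi}
  \Psi(\Lambda,M_\omega)=\bra\Pi(\Lambda-\Lambda_\omega)\Sigma_2,\Lambda-\Lambda_\omega\ket-\sum_{j=1}^mh_j(\omega_j).
\end{equation}

(a) Let $\epsilon:=1/\lambda$, $L=\epsilon\Lambda$ and $M=M_\omega+\mu$, with $\mu$ orthogonal to all $M_{\omega'}$. The cost extends analytically in $(\Lambda,\omega,\mu,\epsilon)$ to a neighbourhood of $(\Lambda_{\omega^\circ},\omega^\circ,0,0)$, and
$$
  \cZ=\cZ_0+\Phi(M)+\epsilon\Psi(\Lambda,M)+O(\epsilon^2).
$$
By Lemma~\ref{lem:Phi}, it is strongly convex in $\mu$ on a small product of balls. The implicit function theorem gives its minimizer $\mu(\Lambda,\omega,\epsilon)$, which is analytic and vanishes at $\epsilon=0$. At this minimizer $\Phi=O(\epsilon^2)$. Hence the reduced cost is $\cZ_0+\epsilon\psi(\Lambda,\omega,\epsilon)$, where $\psi$ is analytic and $\psi(\Lambda,\omega,0)$ is the function (\ref{Psi}).

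That function has a critical point with a positive definite Hessian at $(\Lambda_{\omega^\circ},\omega^\circ)$. After the balls are shrunk, $\psi$ is strongly convex in $(\Lambda,\omega)$ for small $\epsilon$, and its minimizer is analytic in $\epsilon$. This defines $x_\lambda$ and proves (\ref{asy}). The Hessian of $\cZ$ at $x_\lambda$ is positive definite, because so are its $\mu$-block and the Schur complement of that block. Moreover, for large $\lambda$, the observer $x_\lambda$ is the only minimizer of $\cZ$ subject to $(\lambda L,M)\in\cU$, where $\cU$ is a neighbourhood of $(\Lambda_{\omega^\circ},M_{\omega^\circ})$ independent of $\lambda$.

(b) Suppose the assertion is false. Then there are $\lambda_k\to\infty$ and admissible observers $x_k\ne x_{\lambda_k}$ with $\cZ(x_k)\leqslant\cZ(x_{\lambda_k})$. Since $h_j(\omega_j^\circ)>0$, these costs are at most $\cZ_0$ for large $k$. We will show that $(\lambda_kL_k,M_k)\to(\Lambda_{\omega^\circ},M_{\omega^\circ})$ along a subsequence, which contradicts the uniqueness in $\cU$. No bound on $M_k$ is available in advance. All estimates below are uniform for large $k$, and the index is often omitted.

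\emph{Step 1: bounds on the Gramian.} Both terms in (\ref{cZ}) are nonnegative, so $\|S\cP^{1/2}\|=O(1)$ and $\|L\cP_{22}^{1/2}\|=O(\lambda^{-1/2})$. Positivity of $\cP$ gives $\|L\cP_{21}\|\leqslant\|L\cP_{22}^{1/2}\|\,\|\cP_{11}^{1/2}\|$. The $(1,1)$ block of the ALE for $\cP$ reads
$$
  \cP_{11}=\cP_1+\bL(A_\tau,BL\cP_{21}+\cP_{12}L^{\rT}B^{\rT}).
$$
Hence $\|\cP_{11}\|=O(1+\|\cP_{11}\|^{1/2})$, and $\cP_{11}$ is bounded. From $\|S_2\cP_{22}^{1/2}\|\leqslant\|S\cP^{1/2}\|+\|S_1\cP_{11}^{1/2}\|$ and $G_{22}\succ0$, it follows that $\cP_{22}$, and thus $\cP$, is bounded. By (\ref{cP}), $\cP_{22}\succcurlyeq\pm i\Theta_2$, so $\det\cP_{22}\geqslant1$. Therefore $\cP_{22}^{-1}$ is bounded, and $L\to0$.

\emph{Step 2: expansion of the cost.} The $(2,2)$ block of the same ALE gives
$\alpha_\tau\cP_{22}+\cP_{22}\alpha_\tau^{\rT}=-\frac1\tau\Sigma_2+O(\|L\|)$.
With Step~1, this Lyapunov inequality yields constants $C,c>0$ such that
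\begin{equation}\label{decay}
  \|\re^{t\alpha_\tau}\|\leqslant C\re^{-ct},\qquad t\geqslant0 .
\end{equation}
Thus $(0,M)$ is admissible, and $W(M)$ and the operator $\bL_0:=\bL(\diag(A_\tau,\alpha_\tau),\cdot)$ are uniformly bounded. With $y:=(L,0)$, the ALE takes the form $\cP=\diag(\cP_1,\cP_2(M))+2\bL_0(\bS(\cA^y\cP))$. It follows that $\cP_{22}=\cP_2(M)+O(\|L\|)$. Substituting the same equation into itself once, we obtain
$$
  0\geqslant\cZ-\cZ_0=\Phi(M)-4\bra W(M),L\ket+\lambda\bra\Pi L\cP_{22},L\ket+O(\|L\|^2).
$$
Since $\Phi\geqslant0$, the matrices $\Lambda_k:=\lambda_kL_k$ are bounded, $\Phi(M_k)\to0$, and
\begin{equation}\label{lower}
  \lambda_k(\cZ(x_k)-\cZ_0)\geqslant\Psi(\Lambda_k,M_k)+o(1).
\end{equation}

\emph{Step 3: limiting frequencies.} Pass to a subsequence for which $\Lambda_k$ converges to some $\Lambda$ and $f(\re^{t\alpha_k})\to0$ for almost all $t$. By Lemma~\ref{lem:Phi}, the distance from $\re^{t\alpha_k}$ to $\mT$ tends to zero for these $t$. Dominated convergence, justified by (\ref{decay}), gives $\cP_2(M_k)\to\Sigma_2$. The resolvents
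$$
  r_k(z):=(zI-\alpha_k)^{-1}=\int_0^\infty\re^{-zt}\re^{t\alpha_k}\rd t,\qquad \Re z>\tfrac1{2\tau},
$$
are uniformly bounded. By Montel's theorem, a further subsequence converges locally uniformly to a function $r$. Since $u_j$ is an eigenvector of every matrix in $\mT$, dominated convergence also gives $r(z)u_j=\rho_j(z)u_j$ with scalar functions $\rho_j$.

Suppose that $\rho_j(z_0)\ne0$ for some $z_0$. Then $v_k:=r_k(z_0)u_j/\rho_j(z_0)\to u_j$ and $\alpha_kv_k\to au_j$, where $a:=z_0-1/\rho_j(z_0)$. The numbers $v_k^*\Theta_2^{-1}\alpha_kv_k=2v_k^*M_kv_k$ are real and converge to $-ia$. Hence $a=i\omega_j$ with $\omega_j\in\mR$. Passing to the limit in $v_k=r_k(z)(zI-\alpha_k)v_k$, we find $\rho_j(z)=1/(z-i\omega_j)$. If instead $\rho_j\equiv0$, we put $\omega_j:=\infty$, with $w_j(\infty):=0$ and $h_j(\infty):=0$ in (\ref{h}).

\emph{Step 4: identification of the limit.} The entries of $\re^{-t/\tau}\re^{tA^{\rT}}$ are linear combinations of functions $t^l\re^{-zt}$ with $\Re z=1/\tau$. Hence the vector $\cQ_{12}^0u_j$ from (\ref{W}) is a fixed linear function of finitely many values and derivatives of $r_k(\cdot)u_j$ at such points. By Step~3, $W(M_k)u_j\to w_j(\omega_j)$. Therefore $\Psi(\Lambda_k,M_k)$ converges to the right-hand side of (\ref{Psi}), and (\ref{asy}), (\ref{lower}) give
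$$
  \bra\Pi(\Lambda-\Lambda_\omega)\Sigma_2,\Lambda-\Lambda_\omega\ket
  +\sum_{j=1}^m\big(h_j(\omega_j^\circ)-h_j(\omega_j)\big)\leqslant0 .
$$
All terms are nonnegative, so $\omega=\omega^\circ$ and $\Lambda=\Lambda_{\omega^\circ}$. For real $z>\frac1{2\tau}$, the real matrices $r(z)$ and $(zI-\alpha_{\omega^\circ})^{-1}$ agree on all $u_j$ and thus coincide. Hence $\alpha_k=zI-r_k(z)^{-1}\to\alpha_{\omega^\circ}$, as required.
\end{proof}

As an illustration, take $n=\nu=p=2$, $\Theta_1=\Theta_2=J$, $S_1=S_2=\Pi=I_2$, $K=\frac\kappa2I_2$ with $\kappa\geqslant0$, $\Sigma_1=sI_2$ and $\Sigma_2=\sigma I_2$, where $s\ne\sigma$. Then
$$
  h_1(\theta)=\frac{8\tau^2(s-\sigma)^2}{\sigma(1+\tau^2(\theta-\kappa)^2)} .
$$
For large $\lambda$, the unique optimal observer has
$$
  M=K+O(\lambda^{-1}),\qquad L=\frac{2\tau(s-\sigma)}{\lambda\sigma}J+O(\lambda^{-2}).
$$
By (\ref{cA}), the error $X-\xi$ has autonomous dynamics only if $K-M=L^{\rT}-L$, which forces $L$ to be symmetric. The optimal observer in this example therefore lies outside the class with autonomous error dynamics considered in \cite{VP_2018}.

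\section{MULTIPLE SOLUTIONS OF THE OPTIMALITY EQUATIONS}\label{sec:many}

Each mode of the observer can be tuned to any resonance of the plant. This produces many local minima.

\begin{thm}\label{th:many}
Let even $n$ and $\nu$, an integer $p\geqslant\nu$, the matrix $\Theta$ and the horizon $\tau$ be given. There is a nonempty open set of data $(K,\Sigma_1,\Sigma_2,S_1,S_2,\Pi,\lambda)$, with $K\succ0$, for which $\cZ$ has at least $n^{\nu/2}$ local minimizers with positive definite Hessians and pairwise different costs. If $n=\nu$, at least $2^{n/2}(n/2)!$ of them are nondegenerate in the sense of \cite{VP_2016}.
\end{thm}
\begin{proof}
After a change of variables, $\Theta_1=I_{n/2}\ox J$ and $\Theta_2=I_m\ox J$. Choose $\Sigma_2$ and $S_2$ as in (\ref{match}), with $\sigma_m>1$. Let $\Pi=I_n$, $\Sigma_1=sI_n$ with $s>\sigma_1$, and $K=\frac\kappa2\diag_{1\leqslant k\leqslant n/2}(kI_2)$ with $\kappa>0$. Then $A^{\rT}=-A$ and $\cP_1=sI_n$. There is an orthonormal basis $e_k$ of $\mC^n$, indexed by $k=\pm1,\ldots,\pm\frac n2$, such that
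$$
  e_{-k}=\overline{e_k},\qquad \Theta_1e_k=i\sgn(k)e_k,\qquad Ae_k=i\kappa ke_k .
$$
With $c_{jk}:=e_k^*G_{12}u_j$, the functions (\ref{w}), (\ref{h}) become
$$
  w_j(\theta)=\sum_k\frac{i\tau(\sigma_j\sgn k-s)c_{jk}}{1-i\tau(\theta-\kappa k)}\,e_k,\qquad
  h_j(\theta)=\sum_k\frac{\gamma_{jk}}{1+\tau^2(\theta-\kappa k)^2},
$$
where $\gamma_{jk}:=8\tau^2(s-\sigma_j\sgn k)^2|c_{jk}|^2/\sigma_j$. Since $S_2$ has full column rank, $G_{12}=-S_1^{\rT}S_2$ can be any real matrix. Hence the $c_{jk}$ can be any complex numbers. Choose them so that all $\gamma_{jk}$ are positive and the $n^m$ sums $\sum_{j=1}^m\gamma_{jk_j}$ are pairwise different.

As $\kappa\to\infty$, the function $h_j(\kappa k+\theta)$ converges to $\gamma_{jk}/(1+\tau^2\theta^2)$, with two derivatives, uniformly on bounded intervals. Thus, for large $\kappa$, the function $h_j$ has a local maximum with a negative second derivative at a point $\kappa k+o(1)$. Its value there tends to $\gamma_{jk}$, and the value of $w_j$ tends to a nonzero multiple of $e_k$. Fix a large $\kappa$ and then a large $\lambda$. Theorem~\ref{th:weak}(a) gives a local minimizer with a positive definite Hessian for each of the $n^m$ tuples $(k_1,\ldots,k_m)$. By (\ref{asy}), their costs are different.

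Let $n=\nu$. For $2^mm!$ tuples, the numbers $|k_1|,\ldots,|k_m|$ are distinct. The corresponding vectors $w_j$, $\overline{w_j}$ form a basis of $\mC^n$ if $\kappa$ is large. Since $\Lambda_{\omega^\circ}u_j=2w_j/\sigma_j$, the matrix $\Lambda_{\omega^\circ}$ is nonsingular. So is $L$ for large $\lambda$, and so is $D_{12}$ by (\ref{Lopt}).

The chosen data satisfy the strict inequalities $K\succ0$ and $\Sigma+i\Theta\succ0$. By the implicit function theorem, the minimizers and all their stated properties persist under small perturbations of the data.
\end{proof}

All these minimizers solve the equations of Theorem~\ref{th:LM}, and at most one of them is optimal. Already for $n=\nu=p=2$, the equations of \cite[Theorem 2]{VP_2016} have at least two solutions on an open set of data. They therefore do not imply global optimality, even together with positive definiteness of the Hessian.

\section{CONCLUSION}\label{sec:conc}

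The observers with a given controllability Gramian form an affine space on which the discounted cost is a convex quadratic function. This structure has led to explicit formulas for every strict local minimizer in all dimensions, and to generic uniqueness of the optimal observer for $p\geqslant n+\nu$. For matched observer states and large penalties, the global problem reduces to $\nu/2$ scalar maximizations, provided their maxima are unique and nondegenerate. The same reduction shows that the optimality equations can have exponentially many solutions. We have not proved generic uniqueness for $p<n+\nu$, and existence of an optimal observer has been established here only under the assumptions of Theorem~\ref{th:weak}(b).

\end{document}
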